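# A SHORT CONSISTENCY PROOF FOR STRUCTURED NONLINEAR SYSTEM IDENTIFICATION WITH PRECOMPACT KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In (Hsu *et al.*, 2006), a kernel based estimate of the static nonlinearity in a known linear interconnection is stated to converge uniformly with probability 1. We give a short, complete proof that needs only second moments of the noise. Two conditions that are tacit in the original are made explicit: the kernel sections form a totally bounded set, and persistence of excitation is understood with a lower limit. The first follows from the original kernel hypothesis on, for example, bounded convex domains. The second agrees with the original definition whenever the limits written there exist. Counterexamples show that the statement is false if either condition is omitted.

**Keywords:** nonlinear system identification, kernel, least squares, persistence of excitation, consistency

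## 1. INTRODUCTION

Many systems are naturally described by known linear dynamics connected to a few unknown static maps. Hsu, Vincent and Poolla estimate these maps by least squares, subject to a norm bound in a reproducing kernel Hilbert space. Their main result (Hsu *et al.*, 2006, Theorem 6) states that the estimate converges uniformly to the true nonlinearity. It is accompanied by an outline of a proof: the estimates stay in a fixed class, on which the true nonlinearity is, in the limit, the only minimizer of the cost. The framework is developed further in (Hsu *et al.*, 2008), whose text we have not been able to consult.

The classical way to complete such an outline is to prove that the cost converges, uniformly over a compact model set, to a function with a unique minimizer (Jennrich, 1969; Ljung, 1999). Wu (1981) weakens the hypotheses by means of a strong law in a space of continuous functions. For kernel methods, Massiani *et al.* (2024) prove risk consistency for dependent data whose empirical measures converge. The closest argument to ours is that of Page and Grünewälder (2019), who obtain mean square error bounds for the norm-constrained estimator with independent, identically distributed data. They control the noise term by the Cauchy–Schwarz inequality, and the quadratic term by symmetrization and contraction.

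In this paper, we observe that neither the cost nor its quadratic term needs to converge. The effect of the noise is bounded by the norm of a single random element of the Hilbert space, and one variance estimate shows that this norm is negligible. Persistence of excitation is then applied to a single function, a limit point of the errors. The proof calls on no uniform law of large numbers, maximal inequality, fourth moment or identifiability test, and on no result of (Hsu *et al.*, 2006).

The individual devices are known. The Cauchy–Schwarz step is that of (Bartlett and Mendelson, 2002; Page and Grünewälder, 2019). The passage through perfect squares is Rajchman's proof of the strong law (Chung, 2001, Section 5.1). The smoothness and compactness arguments for kernels are standard (Steinwart and Christmann, 2008, Section 4.3). Our contribution is to assemble them into a short proof and to settle which hypotheses it needs.

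The original theorem cannot be proved in its most literal reading. We prove it for kernels whose sections are totally bounded (Section 4) and for inputs whose excitation does not vanish along a subsequence (Section 5). The proof occupies the first part of Section 6. Sections 6.1 and 6.2, on which the proof does not depend, show that neither condition can be removed.

### NOTATION

| | |
|---|---|
| $x^{[L]}$ | first $L$ terms of the sequence $x$ |
| $\lvert\cdot\rvert$, $A^*$ | Euclidean norm, adjoint of $A$ |
| $\mu^L(e)$ | $\frac1L\sum_{k=1}^L\lvert e_k\rvert^2$ |
| $\Omega$ | $\Omega^{[1]}\times\cdots\times\Omega^{[m]}$, with $\Omega^{[i]}\subseteq\mathbf R^{p_i}$ |
| $\lVert f\rVert_\infty$ | $\sup_{x\in\Omega}\lvert f(x)\rvert$ |
| $\lVert G\rVert_1$ | $\sum_{j\ge0}\lVert G_j\rVert$, for an LTI system with impulse response $(G_j)$ |
| $\mathbf E$ | expectation |

As usual, an LTI system $G$ is stable if it is causal and $\|G\|_1<\infty$.

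## 2. PROBLEM FORMULATION

We use the model structure of (Hsu *et al.*, 2006):

$$
\begin{aligned}
y&=\mathcal L_{yu}u+\mathcal L_{ye}e+\mathcal L_{yw}w,\\
z&=\mathcal L_{zu}u+\mathcal L_{ze}e+\mathcal L_{zw}w,
\end{aligned}\tag{1}
$$

together with $w_k=\mathcal N(z_k)$ for $k\ge1$. The causal LTI system $\mathcal L$ is given, $u$ and $y$ are observed, and $z$ can be computed from them. The unknown map $\mathcal N:\Omega\to\mathbf R^m$ has scalar components $\mathcal N^{[i]}$ defined on $\Omega^{[i]}$.

For each $i$, fix a bounded, continuous, positive definite kernel $K^{[i]}$ on $\Omega^{[i]}$. Let $\mathbb K$ be the orthogonal sum of the associated Hilbert spaces (Aronszajn, 1950). The *section* $K_{i,x}\in\mathbb K$ has $i$th component $K^{[i]}(\cdot,x^{[i]})$ and all other components zero. For $f\in\mathbb K$, the reproducing property gives

$$
f^{[i]}(x^{[i]})=\langle f,K_{i,x}\rangle_K,\qquad \|f\|_\infty\le\kappa\|f\|_K,\tag{2}
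$$

where $\kappa^2=\max_i\sup_tK^{[i]}(t,t)$. When a single kernel is under discussion, we drop the index $i$.

The dispersion $\mathcal D^L(z^{[L]},w^{[L]})$ is the least value of $\|f\|_K^2$ among the $f\in\mathbb K$ with $f(z_k)=w_k$ for $k\le L$. It is infinite if there is no such $f$. Let $\mathbb C^L(u,y)$ be the set of pairs $(w^{[L]},e^{[L]})$ that satisfy (1) up to time $L$. For fixed $\lambda>0$, the algorithm solves

$$
\min\ \mu^L(e^{[L]})\quad\text{s.t.}\quad (w^{[L]},e^{[L]})\in\mathbb C^L(u,y),\quad\lambda\mathcal D^L(z^{[L]},w^{[L]})\le1.\tag{3}
$$

Given any minimizer $(\hat w^{[L]},\hat e^{[L]})$, the estimate $\hat{\mathcal I}^{[L]}$ is the interpolant of $(z^{[L]},\hat w^{[L]})$ of least norm. In particular, $\|\hat{\mathcal I}^{[L]}\|_K\le\lambda^{-1/2}$. The convergence proof applies equally to any other interpolants whose norms are bounded in $L$.

## 3. ASSUMPTIONS

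We retain only the following parts of Assumptions A.1–A.6 of (Hsu *et al.*, 2006).

**B.1** The signal $z$ is known and takes values in $\Omega$.

**B.2** The systems $\mathcal L_{ye}^{-1}$ and $\mathcal L_{yw}$ exist and are stable.

**B.3** The data satisfy (1) with $e=e^{true}$ and $w=\mathcal N^{true}(z)$, where $\mathcal N^{true}\in\mathbb K$. These signals are feasible in (3) for every $L$.

**B.4** The noise $e^{true}$ is independent of $z$, and $e_k^{true}=\sum_{j\ge0}G_jv_{k-j}$. Here $G$ is stable, $\mathbf E|v_k|^2\le\sigma^2$, and $\mathbf E\,v_kv_l^*=0$ for $k\ne l$.

## 4. A CLASS OF KERNELS

Uniform convergence requires one further property of the kernel.

**Definition 1.** The kernel is *precompact* if the set of sections $\mathbb F=\{K_{i,x}:1\le i\le m,\ x\in\Omega\}$ is totally bounded in $\mathbb K$.

The next lemma relates this property to the hypotheses of (Hsu *et al.*, 2006). The *path distance* between two points of a set is the infimum of the lengths of the polygonal paths that join them within the set. Bounded convex sets, and finite unions of them, are totally bounded in this distance.

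**Lemma 1.** Let $\Omega$ be bounded and open. Each of the following conditions implies that the kernel is precompact.

(a) Every $K^{[i]}$ is uniformly continuous.

(b) For some $B>0$, the functions in $\mathbb S=\{f:\|f\|_K<B\}$ have a common Lipschitz constant $\gamma$.

(c) Every $K^{[i]}$ is continuously differentiable, with a continuous matrix of mixed derivatives satisfying $\|\partial_1\partial_2K^{[i]}(t,t)\|\le\gamma^2$, and every $\Omega^{[i]}$ is totally bounded in its path distance.

*Proof.* We may treat the components separately. A uniformly continuous map preserves total boundedness, so it suffices to show that $x\mapsto K_x$ is uniformly continuous in the relevant distance. For (a), use

$$
\|K_x-K_{x'}\|_K^2=K(x,x)-2K(x,x')+K(x',x').
$$

For (b), use $B\|K_x-K_{x'}\|_K=\sup_{f\in\mathbb S}|f(x)-f(x')|\le\gamma|x-x'|$.

For (c), on a segment $[x,x+h]\subset\Omega$ the displayed identity becomes

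$$
\|K_{x+h}-K_x\|_K^2=\int_0^1\!\!\int_0^1h^*\,\partial_1\partial_2K(x+sh,x+th)\,h\;ds\,dt.
$$

Apply this to each of $n$ equal pieces of the segment. By uniform continuity on compact sets, each increment has norm at most $(\gamma+o(1))|h|/n$, uniformly over the pieces. Summing and letting $n\to\infty$ gives $\|K_{x+h}-K_x\|_K\le\gamma|h|$. Hence $x\mapsto K_x$ is $\gamma$-Lipschitz in the path distance. ∎

In (Hsu *et al.*, 2006), the derivative bound is assumed, and (b) is stated as its consequence on every bounded, connected, open domain. Example 1 below shows that this implication requires a condition on the domain.

## 5. PERSISTENCE OF EXCITATION

Let $H=\mathcal L_{ye}^{-1}\mathcal L_{yw}$, which is stable by B.2. For $f\in\mathbb K$, define

$$
\Phi_kf=\sum_{j=0}^{k-1}H_jf(z_{k-j}),\qquad |f|_L^2=\frac1L\sum_{k=1}^L|\Phi_kf|^2=\mu^L(Hf(z)).
$$

Each $\Phi_k$ is linear and each $|\cdot|_L$ is a seminorm. By (2),

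$$
|f|_L\le\|H\|_1\|f\|_\infty,\qquad\|\Phi_k\|\le\kappa\|H\|_1.\tag{4}
$$

**Definition 2.** The signal $z$ is *persistently exciting* if $\liminf_{L\to\infty}|f|_L>0$ for every nonzero $f\in\mathbb K$. For random $z$, this property is required with probability 1.

Definition 7 of (Hsu *et al.*, 2006) asks that $\lim_L|f|_L^2=0$ imply $f=0$ for $f$ in the ball $\mathbb S$. By homogeneity, the two definitions agree whenever these limits exist. Definition 2 also admits signals for which they do not exist. The remaining possible reading, that $|f|_L$ merely fails to tend to zero, is ruled out by Example 2 below.

## 6. CONVERGENCE PROPERTIES

We are now ready for the main result.

**Theorem 1.** Let B.1–B.4 hold. If the kernel is precompact and $z$ is persistently exciting in the sense of Definition 2, then with probability 1,

$$
\|\hat{\mathcal I}^{[L]}-\mathcal N^{true}\|_\infty\longrightarrow0\quad\text{as }L\longrightarrow\infty.
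$$

*Proof.* Write $e=e^{true}$, and set

$$
\Delta_L=\hat{\mathcal I}^{[L]}-\mathcal N^{true},\qquad S_L=\sum_{k=1}^L\Phi_k^*e_k\in\mathbb K.
$$

Note that $\|\Delta_L\|_K\le R:=\lambda^{-1/2}+\|\mathcal N^{true}\|_K$.

*Step 1: comparison with the true signals.* The first equation of (1) gives $\hat e^{[L]}_k=e_k-\Phi_k\Delta_L$ for $k\le L$. Since the true signals are feasible, $\mu^L(\hat e^{[L]})\le\mu^L(e)$. Expanding the square and cancelling $\mu^L(e)$, we obtain

$$
|\Delta_L|_L^2\le\frac2L\langle\Delta_L,S_L\rangle_K\le2R\,\frac{\|S_L\|_K}{L}.\tag{5}
$$

*Step 2: $S_L/L\to0$ with probability 1.* By independence and Fubini's theorem, we may fix $z$, so that the $\Phi_k$ are deterministic. For $0\le a\le b$,

$$
S_b-S_a=\sum_{j\ge0}\ \sum_{k=a+1}^b\Phi_k^*G_jv_{k-j}.
$$

The terms of each inner sum are orthogonal in mean square, because $\mathbf E\,v_kv_l^*=0$ for $k\neq l$. Pythagoras' theorem in $k$, the triangle inequality in $j$, and (4) give

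$$
\mathbf E\|S_b-S_a\|_K^2\le C(b-a),\qquad C=(\sigma\kappa\|H\|_1\|G\|_1)^2.
$$

Let $q(L)$ be the largest perfect square not exceeding $L$. Then $L-q(L)\le2\sqrt L$, so

$$
\mathbf E\left[\sum_{n\ge1}\frac{\|S_{n^2}\|_K^2}{n^4}+\sum_{L\ge1}\frac{\|S_L-S_{q(L)}\|_K^2}{L^2}\right]\le\sum_{n\ge1}\frac C{n^2}+\sum_{L\ge1}\frac{2C}{L^{3/2}}<\infty.
$$

With probability 1, both series in the bracket converge, and their terms tend to zero. Hence $S_L/L\to0$, and (5) yields $|\Delta_L|_L\to0$.

*Step 3: a limit point of the errors.* Fix an outcome for which $|\Delta_L|_L\to0$ and $z$ is persistently exciting. Suppose that $\|\Delta_L\|_\infty\ge\epsilon>0$ along a subsequence. Since $\|\Delta_L\|_K\le R$, a further subsequence converges weakly to some $f\in\mathbb K$ with $\|f\|_K\le R$.

Along this subsequence, the functionals $\langle\Delta_L-f,\cdot\rangle_K$ are $2R$-Lipschitz and tend to zero pointwise. They therefore tend to zero uniformly on the totally bounded set $\mathbb F$. By (2), this means that $\|\Delta_L-f\|_\infty\to0$, so $f\ne0$. But along the same subsequence,

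$$
|f|_L\le|\Delta_L|_L+\|H\|_1\|f-\Delta_L\|_\infty\longrightarrow0,
$$

which contradicts persistence of excitation. ∎

Theorem 1 and Lemma 1 give Theorem 6 of (Hsu *et al.*, 2006), with persistence of excitation read as in Section 5. They do so on every domain covered by Lemma 1(c), and also in every case where the Lipschitz property (b) asserted in that paper holds. Identifiability, boundedness of the output and fourth moments were not used as hypotheses.

### 6.1 *Necessity of Precompactness*

In the rest of this section, we take $m=1$ and

$$
y=w+e,\qquad z=u,\qquad\lambda=1,\tag{6}
$$

where $u$ is deterministic and the $e_k$ are independent and equal to $\pm1$ with probability $1/2$ each. This model structure is identifiable, since the noise-free output is $\mathcal N(u)$. If $\Omega$ is bounded, connected and open and $\|\mathcal N^{true}\|_K\le1$, it satisfies all of A.1–A.6 in (Hsu *et al.*, 2006). Problem (3) becomes least squares over the unit ball of $\mathbb K$.

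**Theorem 2.** Let $K$ be a bounded, continuous, positive definite kernel that is not precompact. Consider (6) with $\mathcal N^{true}=0$. There is a persistently exciting input such that $\lim_L|f|_L$ exists for every $f\in\mathbb K$, and yet $\limsup_L\|\hat{\mathcal I}^{[L]}\|_\infty>0$ with probability 1.

*Proof.* A bounded set that lies arbitrarily close to finite-dimensional subspaces is totally bounded. Hence there is $\delta\in(0,1)$ such that every finite-dimensional subspace is at distance more than $\delta$ from some section.

Choose points $x_1,x_2,\dots$ so that those of odd index are dense in $\Omega$, and so that for even $j$ the section $K_{x_j}$ is at distance more than $\delta$ from

$$
V_j=\operatorname{span}\{K_{x_i}:i<j\}.
$$

For even $j$, a multiple $h_j$ of the component of $K_{x_j}$ orthogonal to $V_j$ satisfies

$$
\|h_j\|_K\le1,\qquad h_j(x_j)=\delta,\qquad h_j(x_i)=0\quad(i<j).
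$$

Let $i(k)$ be the integer for which $k/2^{i(k)-1}$ is an odd integer. For times $1=L_1<L_2<\cdots$ to be chosen, put

$$
z_{L_j}=x_j,\qquad z_k=x_{\min(i(k),j)}\quad(L_j<k<L_{j+1}).
$$

Suppose that $L_1,\dots,L_{j-1}$ are fixed, and let $g_j$ be the unconstrained least squares fit in $V_j$ to the first $L_j-1$ samples. As $L_j\to\infty$, each of $x_1,\dots,x_{j-1}$ occurs with positive limiting frequency. The matrix of the averaged normal equations thus has a positive definite limit on $V_j$, while their right-hand side tends to zero in mean square. So $g_j\to0$ in probability. Choose $L_j\ge2L_{j-1}$ so large that

$$
\|g_j\|_K\le1/2,\qquad|g_j(x_j)|\le\delta/4
$$

with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, with probability 1 these bounds hold for all large $j$.

Take such an even $j$, and let $L=L_j$. The function $g_j+e_Lh_j/2$ lies in the unit ball. It fits the first $L-1$ samples at least as well as any element of $\mathbb K$, since projection onto $V_j$ preserves the values at those samples. Its last residual has modulus at most $1-\delta/4$. By optimality, so does the last residual of $\hat{\mathcal I}^{[L]}$. Therefore $|\hat{\mathcal I}^{[L]}(x_j)|\ge\delta/4$.

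Finally, the times $L_j$ have density zero, so the full input uses the index $i$ with limiting frequency $2^{-i}$. These frequencies sum to 1, and every $f\in\mathbb K$ is bounded. Hence $|f|_L^2\to\sum_i2^{-i}f(x_i)^2$, which is positive for $f\ne0$ by continuity and density. ∎

Thus, for a single nonlinearity, Theorem 1 covers exactly those bounded continuous kernels for which such a theorem can hold. The derivative bound alone does not place a kernel in this class.

**Example 1.** Let $\Omega$ be the rectangle $(0,1)\times(0,3)$ with the slits $\{2^{-j}\}\times[1,3)$, $j\ge1$, removed. This set is bounded, connected and open. Let $\psi:\mathbf R\to[0,1]$ be smooth, with $\psi(t)=0$ for $t\le3/2$ and $\psi(t)=1$ for $t\ge2$. For $j\ge0$, put $\phi_j(s,t)=\psi(t)$ if $2^{-j-1}<s<2^{-j}$, and $\phi_j(s,t)=0$ otherwise. The kernel

$$
K(x,x')=\sum_{j\ge0}\phi_j(x)\phi_j(x')\tag{7}
$$

is bounded and smooth on $\Omega\times\Omega$, and $\|\partial_1\partial_2K(x,x)\|\le\sup|\psi'|^2$. However, the sections at points of height $2$ in different strips are orthonormal. The kernel is not precompact, and Theorem 2 applies.

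### 6.2 *Necessity of the Lower Limit*

We now show that $\liminf$ cannot be replaced by $\limsup$ in Definition 2, even on an interval.

**Example 2.** Let $\Omega=(0,1)$. For $j\ge0$, choose a smooth, nonzero $\phi_j\ge0$ with compact support in $(2^{-j-1},2^{-j})$ and $|\phi_j'|\le1$. Choose a point $x_j$ and a positive integer $r_j$ with $\phi_j(x_j)=r_j^{-1/2}$. The kernel (7) then satisfies Lemma 1(c). Its space consists of the functions $\sum_j\theta_j\phi_j$ with $\theta\in\ell^2$, and carries the $\ell^2$ norm. Consider (6) with $\mathcal N^{true}=\phi_0$.

By *block $j$* we mean $r_j$ consecutive inputs equal to $x_j$. The input is built in stages $s=1,2,\dots$, each with two parts.

1. For $j=0,\dots,s$ in turn, apply block $j$ until $x_j$ accounts for at least half of all samples so far.
2. Apply $M_s$ previously unused blocks, once each. Let $J_s$ be the set of their indices.

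The first part ensures that $\limsup_L|f|_L^2\ge\frac12\sup_jf(x_j)^2>0$ for every nonzero $f\in\mathbb K$.

At the end of stage $s$, let $n_j$ be the number of uses of block $j$, and let $Y_j=\sum_{k\le L}y_k\phi_j(z_k)$. Up to a constant, the sum of squared residuals is $\sum_j(n_j\theta_j^2-2Y_j\theta_j)$. Its minimizer on the unit ball satisfies

$$
\hat\theta_j=\frac{Y_j}{n_j+\nu}\qquad(n_j\ge1)
$$

for a Lagrange multiplier $\nu\ge0$. Since $\sum_j\hat\theta_j^2\le1$, we have $(1+\nu)^2\ge\sum_{j\in J_s}Y_j^2$.

The variables $Y_j$, $j\in J_s$, are independent normalized sums of signs, with $\mathbf EY_j^2=1$ and $\mathbf EY_j^4\le3$. By Chebyshev's inequality, $\nu\to\infty$ in probability as $M_s\to\infty$. Neither $Y_0$ nor $n_0$ depends on $M_s$, so we can choose $M_s$ such that $|\hat\theta_0|\le1/2$ with probability at least $1-2^{-s}$. By the Borel–Cantelli lemma, with probability 1,

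$$
\|\hat{\mathcal I}^{[L]}-\mathcal N^{true}\|_\infty\ge\phi_0(x_0)/2
$$

at the end of every sufficiently late stage.

## 7. CONCLUSION

Under B.1–B.4, for a precompact kernel and an input that is persistently exciting in the lower-limit sense, the estimate of (Hsu *et al.*, 2006) converges uniformly with probability 1. The proof consists of a comparison of costs, a variance estimate and a weakly convergent subsequence. The conditions on the kernel and the input make the original statement precise, and it fails if either is omitted.
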